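# How long can the window be? A sharp threshold for adaptive tracking MPC of first-order nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies an adaptive tracking model predictive control (MPC) scheme that predicts with an affine model fitted to the last $N$ measurements, for large $N$. We consider first-order plants with bounded slope and curvature, measured state, and inactive input constraints. Suppose the squared spread $\varepsilon$ of the initial data exceeds a constant times $N^{-2}$. We construct a contracting plant and well-conditioned initial data for which, for every small offset weight $S$, the state moves a distance of order $\min\{1,N\sqrt\varepsilon\}$ away from the setpoint. This happens without dither, and under every dither with small enough partial sums. Conversely, with exciting initial data and a suitable binary dither, the scheme is practically exponentially stable if $\varepsilon$ and $S$ are below a small constant times $N^{-2}$. Finally, we give a quadratic plant and a pulse dither for which the closed loop oscillates forever, although the data stay exciting and the model stays accurate.

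## 1 Introduction

A practical way to control an unknown nonlinear system is to fit a linear model to recent measurements and to refit it as the system moves. Tracking MPC with artificial steady-states [4] suits this idea, because a small weight $S$ on the distance to the setpoint makes the closed loop move slowly. This principle was developed for exact linearizations in [2] and for predictions from Hankel matrices in [3].

Strelnikova, Köhler, and Berberich [1] transfer it to an affine least-squares model on a moving window of $N$ samples. Assuming persistence of excitation (PE) at a level $\sigma_Z$, they bound the tracking error in terms of the squared spread $\varepsilon$ of the initial data, provided that $\varepsilon$ and $S$ are small. They leave open how small these must be and how PE can be guaranteed, and they report good simulation results for long windows. Long windows also matter for the theorem itself. Since $\sigma_Z^2\le N\varepsilon$, letting $\varepsilon\to0$ at a fixed excitation level forces $N\to\infty$.

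Other guarantees for adaptive MPC, with enforced excitation [5] or without it [6], use a parametric model class that contains the plant. The classical bursting results [7, 8] concern insufficient excitation. Slow drift and oscillations of adaptive loops have been analyzed for perturbed linear plants [9, 10], and we borrow the averaging viewpoint of that literature. Xie and Guo [11] determine the limits of arbitrary feedback for first-order Lipschitz plants. To our knowledge, no lower bound is known for the scheme of [1].

In this paper, we show that for first-order plants with inactive constraints the critical scale is $N^{-2}$.

- If $\varepsilon$ exceeds a constant times $N^{-2}$, the worst-case error is at least of order $\min\{1,N\sqrt\varepsilon\}$, however small $S$ is. This applies to the unmodified algorithm of [1], whose assumptions hold throughout the excursion. For data of spread of order $1/N$, weights $N^{-2}\ll S\le N^{-1}$ cause a similar excursion (Theorem 1).
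- If $\varepsilon$ and $S$ are below a small constant times $N^{-2}$ and the initial data are exciting, a suitable binary dither gives closed-loop PE and an ultimate error of order at most $\sqrt\varepsilon$ (Theorem 2).
- At the critical scale, a particular dither makes a fixed quadratic plant oscillate forever, with the assumptions of [1] valid at all times (Theorem 3).

These results do not contradict [1], where the constants may depend on $N$. They show how far those constants can be improved.

Section 2 introduces the plants and the estimator, and Section 3 recalls the MPC scheme. Section 4 proves the lower bound and the matching stability result. Section 5 treats the oscillating example, and Section 6 concludes.

*Notation:* We write $\sigma_{\min}$ for the minimum singular value. The letters $c$ and $C$ denote small and large positive constants that may change from line to line. They may depend on the weights $Q,R$, the horizon $L$, the number $G$ introduced below, and a binary dither pattern if one is used. They never depend on $N$, $M$, $\varepsilon$, $a$, or $S$.

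## 2 Preliminaries

This section describes the plants (Section 2.1) and the least-squares model (Section 2.2).

### 2.1 Problem setup

We consider
$$x_{t+1}=f(x_t)+u_t,\qquad y_t=x_t\in\mathbb R, \tag{1}$$
where $f$ belongs to the class $\mathcal F_M$ of $C^2$ functions with $f(0)=0$, $|f'|\le2$, and $|f''|\le M$. The controller knows neither $f$ nor the input gain. The setpoint satisfies $|y^{\mathrm r}|\le1$. The constraint sets for the input and the steady-state input are $\mathbb U=[-21,21]$ and $\mathbb U^{\mathrm s}=[-20,20]$.

The systems in [1] include (1). A lower bound for (1) therefore limits every version of the theorem in [1] that covers the whole class.

### 2.2 System identification

The loop is closed at time $0$, and the initial data are a trajectory of (1) on $-N,\dots,0$. The window at time $t$ consists of the indices $k=t-N,\dots,t-1$. The model $(\hat A_t,\hat B_t,\hat e_t)$ minimizes
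$$\sum_{k=t-N}^{t-1}(x_{k+1}-\hat Ax_k-\hat Bu_k-\hat e)^2. \tag{2}$$
Let $Z_t$ be the matrix with columns $(x_k,u_k,1)^\top$. If $Z_t$ has full row rank, the minimizer is unique, and the analogous fit of the output returns $y=x$ exactly.

We put $v_k=x_{k+1}-x_k$ and regard $x$, $u$, $v$, and $f=(f(x_k))_k$ as vectors indexed by the window. For such vectors, let $\langle p,q\rangle=\frac1N\sum_kp_kq_k$, with norm $\|p\|$, mean $\bar p$, and centered part $p^\circ=p-\bar p$. We write $p^\perp$ for the residual of the regression of $p$ on $(1,x)$. The value of the regression line at the current state is
$$\Pi_t[p]=\bar p+(x_t-\bar x)\frac{\langle x^\circ,p\rangle}{\|x^\circ\|^2}.$$
Finally, $\ell_t$ denotes the diameter of $\{x_{t-N},\dots,x_t\}$. Since $\|x^\circ\|\le\ell_t$, we have
$$|\Pi_t[p]|\le2\ell_t\|p\|/\|x^\circ\|. \tag{3}$$

## 3 Adaptive tracking MPC with a moving window

Fix $Q,R>0$ and $L\ge1$. At time $t$, the controller minimizes
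$$\sum_{k=0}^{L-1}\big[Q(\hat x_k-x^{\mathrm s})^2+R(\hat u_k-u^{\mathrm s})^2\big]+S(x^{\mathrm s}-y^{\mathrm r})^2 \tag{4}$$
subject to
$$\hat x_{k+1}=\hat A_t\hat x_k+\hat B_t\hat u_k+\hat e_t,\qquad \hat x_0=x_t,\qquad \hat x_L=x^{\mathrm s},$$
$$x^{\mathrm s}=\hat A_tx^{\mathrm s}+\hat B_tu^{\mathrm s}+\hat e_t,\qquad \hat u_k\in\mathbb U,\qquad u^{\mathrm s}\in\mathbb U^{\mathrm s}.$$

**Algorithm 1.** At each time $t\ge0$:

1. Compute the model (2).
2. Solve (4) and apply $u_t=\hat u_0^*+d_t$, where $d_t$ is a dither.

For $d\equiv0$, this is the algorithm of [1] for first-order plants. Adding a dither is one of the ways to obtain PE suggested there.

The guarantee in [1, Theorem 1] uses two groups of assumptions. For (1), they read as follows.

**(A)** The numbers $|\hat B_t|$, $|1-\hat A_t|$, and $\sigma_{\min}\left(\begin{smallmatrix}\hat A_t-1&\hat B_t\\1&0\end{smallmatrix}\right)$ are uniformly bounded away from zero. The admissible steady-states of the models are uniformly bounded. The distances from $x_t$ to the optimal steady-states of the model and of the plant are uniformly comparable.

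**(PE)** It holds that $\sigma_{\min}(Z_t)\ge\sigma_Z>0$.

Suppose also that $|x_k-x_0|^2\le\varepsilon$ for all initial data, and that $\varepsilon$, $S$, and the initial cost are small enough. The conclusion in [1] is
$$|x_t-y^{\mathrm r}|^2\le C_0c_V^t\,|x_{-N}-y^{\mathrm r}|^2+\beta(\varepsilon) \tag{5}$$
with $c_V<1$ and a continuous increasing function $\beta$ that vanishes at $0$. We ask for which $\varepsilon$ and $S$ such a bound can hold with $C_0$ and $\beta$ independent of $N$.

## 4 Theoretical analysis

For small $S$, the controller applies almost the input that, according to the model, keeps the state where it is. Any error in this input is integrated by the closed loop. If $f$ is convex, a line fitted to past data underestimates $f$ at the current state, so the state advances. This widens the window and increases the error.

At speed $w$, the window has length $Nw$ and the error is of order $M(Nw)^2$. The error can thus sustain the motion once $w$ is of order $1/(MN^2)$. The initial data create an error of order $M\varepsilon$, and the offset cost creates a speed of order $S$. This suggests the thresholds $\varepsilon\sim(MN)^{-2}$ and $S\sim1/(MN^2)$.

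Section 4.1 derives an exact closed-loop equation. Sections 4.2 and 4.3 treat the two sides of the threshold.

### 4.1 Technical definitions and the closed-loop equation

**Definition 1.** A dither has *amplitude* $a$ if $|d_0+\dots+d_t|\le2a$ for all $t$. It is *binary* if $d_t=a(\chi_{t+1}-\chi_t)$, where the pattern $\chi_t\in\{-1,1\}$ is periodic with minimal period $T\ge3$.

The first class contains $d\equiv0$ as well as dithers computed from the measurements.

**Definition 2.** A set $I$ of indices is *$(a,G)$-exciting* if
$$\sum_{k\in I}(\kappa_0+\kappa_1x_k+\kappa_2v_k)^2\ge\frac{Na^2}{G^2}(\kappa_1^2+\kappa_2^2)\quad\text{for all }\kappa\in\mathbb R^3.$$
The window at time $t$ is *$(a,G)$-regular* if it is $(a,G)$-exciting, $|v_k|\le Ga$ on it, and $|x_k|\le5$ for $t-N\le k\le t$.

For a fixed $G\ge5$, the initial data are *$(\varepsilon,a)$-admissible* if

- $|x_0|\le1$,
- $|x_k-x_0|^2\le\varepsilon$ and $|v_k|\le Ga$ for $-N\le k<0$, and
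- the indices $-N/2\le k<0$ are $(a,G)$-exciting.

For example, at least $N/4$ samples forming full periods of $x_k=a\sin(\pi k/2)$ are $(a,5)$-exciting. Indeed, the covariance matrix of $(x_k,v_k)$ over a period has minimum eigenvalue $a^2(3-\sqrt5)/4$.

**Lemma 1.** *Let $M>0$ and $f\in\mathcal F_M$. Suppose that the window at time $t$ is $(a,G)$-regular, $a,S\le c$, $|d_t|\le4a$, and $\|f^\perp\|\le ca$. The last condition holds if $M\ell_t^2\le ca$.*

*(i) We have $\sigma_{\min}(Z_t)\ge c\sqrt N a$. For some $\tilde x$ in the convex hull of the states in the window,*
$$|\hat A_t-f'(\tilde x)|+|\hat B_t-1|\le C\|f^\perp\|/a\le\tfrac12.$$

*(ii) The quantity*
$$\Delta_t=f(x_t)-\Pi_t[f]+(1-1/\hat B_t)\,\Pi_t[v] \tag{6}$$
*satisfies $|\Delta_t|\le CM\ell_t^2$.*

*(iii) If $|\Delta_t|\le1$, then (4) is feasible, $u_t\in\mathbb U$, and*
$$x_{t+1}-x_t=\gamma_t(y^{\mathrm r}-x_t)+d_t+\Delta_t,\qquad g_-S\le\gamma_t\le g_+S, \tag{7}$$
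*where $g_\pm>0$ depend only on $Q,R,L$.*

*Proof.* **1) Identification.** Subtracting an affine function from $f$ changes neither $f^\perp$ nor $f(x_t)-\Pi_t[f]$. Subtracting the tangent at $\bar x$ leaves a remainder $r$ with $|r(x_t)|\le M\ell_t^2$ and
$$\|f^\perp\|\le\|r\|\le M\ell_t\|x^\circ\|\le M\ell_t^2. \tag{8}$$

The regression slope of $f$ is a convex combination of difference quotients, so it equals some $f'(\tilde x)$. Since $u=x+v-f$, we get $u^\circ=(1-f'(\tilde x))x^\circ+v^\circ-f^\perp$. Excitation and $\|f^\perp\|\le ca$ then give $\|\kappa_1x^\circ+\kappa_2u^\circ\|^2\ge ca^2(\kappa_1^2+\kappa_2^2)$. The bound on $Z_t$ follows because $\bar x$ and $\bar u$ are bounded.

By the partial regression identity [12],
$$\hat B_t=\frac{\langle v^\perp,u^\perp\rangle}{\|u^\perp\|^2}=1+\frac{\langle f^\perp,u^\perp\rangle}{\|u^\perp\|^2},\qquad\|u^\perp\|\ge ca. \tag{9}$$
Moreover, $\hat A_tx+\hat e_t$ is the regression line of
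$$x+v-\hat B_tu=\hat B_tf+(1-\hat B_t)(x+v).$$
The regression slope of $v$ is at most $G^2$ in modulus, which proves (i). Part (ii) follows from (3), (8), (i), and $\|v\|\le Ga$.

Evaluating the same line at $x_t$ shows that the model's steady-state input at $x_t$ is $u^\star=x_t-f(x_t)+\Delta_t$.

**2) Control.** First ignore the input constraints. For fixed $x^{\mathrm s}$, the sum in (4) has minimum $P_L(x_t-x^{\mathrm s})^2$, and the minimizer satisfies $\hat x_1-x^{\mathrm s}=\rho(x_t-x^{\mathrm s})$. Both $P_L$ and $\rho$ are continuous in $(\hat A_t,\hat B_t)$.

If $L=1$, then $\rho=0$. Otherwise, $P_L\ge Q+\rho^2P_{L-1}\ge Q+\rho^2P_L$, so $|\rho|<1$. Minimizing over $x^{\mathrm s}$ and using $\hat x_1-x_t=\hat B_t(\hat u_0-u^\star)$, we obtain
$$\hat u_0^*=u^\star+\gamma_t(y^{\mathrm r}-x_t),\qquad\gamma_t=\frac{(1-\rho)S}{\hat B_t(P_L+S)}.$$
Compactness of $\{|\hat A|\le3,\ |\hat B-1|\le\frac12\}$ yields $g_\pm$. All optimal inputs, including $u^{\mathrm s}$, lie within $CS$ of $u^\star$, and $|u^\star|\le16$. Hence the constraints are inactive and (7) holds. ∎

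Lemma 1 also gives a simple test for (A). Suppose in addition that $|x_t|\le2$, $|\hat A_t|\le\frac12$, and $|\Delta_t|\le1$. Then $|u^\star|\le7$, and the model's steady-state input at $y^{\mathrm r}$ has modulus at most $16$. Thus $y^{\mathrm r}$ is the optimal steady-state of both the model and the plant, and (A) holds with absolute constants. Moreover, the optimal cost is at most $S(x_t-y^{\mathrm r})^2$.

**Lemma 2.** *For each binary pattern $\chi$ there exist $\theta_0,G_0>0$ with the following property. Let $N\ge4T$ and $\xi_k=x_k-a\chi_k$. Any set of at least $N/2$ consecutive indices on which $|\xi_{k+1}-\xi_k|\le\theta_0a$ is $(a,G_0)$-exciting.*

*Proof.* The pattern is neither constant nor alternating, so $(\chi_k,\chi_{k+1})$ visits at least three vertices of a square. The points $(\chi_k,\chi_{k+1}-\chi_k)$ are therefore not collinear. Over one period, $(x_k,v_k)/a$ is within $(T+1)\theta_0$ of a translate of these points. For small $\theta_0$, each of at least $N/(4T)$ full periods contributes at least $ca^2(\kappa_1^2+\kappa_2^2)$. ∎

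### 4.2 Lower bound

**Theorem 1.** *There exist $c_0,c,C>0$ such that the following holds for all $M\ge1$, $N\ge C$, and $0<S\le1/N$.*

*(a) Let $C/(MN)^2\le\varepsilon\le1/16$ and $a=c_0\sqrt\varepsilon$. There exist $f\in\mathcal F_M$ and $(\varepsilon,a)$-admissible initial data with states in $[-\sqrt\varepsilon,\sqrt\varepsilon]$, both independent of $S$, with the following property. For every $|y^{\mathrm r}|\le\sqrt\varepsilon$ and every dither of amplitude $a$, there is a time $t^*\le N$ with*
$$|x_{t^*}-y^{\mathrm r}|\ge c\min\{1,N\sqrt\varepsilon\}.$$

*(b) Let $C/(MN^2)\le a\le1/(MN)$ and $S\ge C/(MN^2)$. There exist $f\in\mathcal F_M$ and a setpoint $0<y^{\mathrm r}\le C/(MN^2S)$ with the following property. For all $(4a^2,a)$-admissible initial data with $x_0=0$ and every dither of amplitude $a$, there is a time $t^*\le N$ with $x_{t^*}\ge cNa$.*

*In both cases, $f$ is analytic and $|f'|\le N^{-1/2}$. For all $0\le t<t^*$, problem (4) is feasible, (A) holds, and*
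$$\sigma_{\min}(Z_t)\ge c\sqrt Na,\qquad|x_{t+1}-x_t|\le5a,\qquad|\hat A_t-f'(x_t)|+|\hat B_t-1|\le\tfrac1{100}.$$

*Proof.* We use two large constants, first choosing $\lambda$ and then $K$. Within the proof, $c$ and $C$ depend on neither of them. Constants in $O(\cdot)$ may depend on $\lambda$ but not on $K$.

**1) Construction.** In case (a), take $c_0=1/(3K)$ and $m=1/(Na)$, so that $m\le M$. In case (b), take $m=M$. If the constant $C$ in the theorem is large enough, then $K^3/N\le mNa\le1$ in both cases. Define
$$X=\frac K{mN},\qquad z^*=\frac{Na}{K^2},\qquad b=\sqrt{Xz^*},\qquad f(x)=mb\big(\sqrt{b^2+x^2}-b\big).$$
These quantities satisfy
$$Ka\le X\le b\le z^*,\qquad X\le1,\qquad mb^2=a/K,\qquad mb\le(NK)^{-1/2}\le K^{-2}. \tag{10}$$
Moreover, $0<f''\le m$ and $|f'(x)|\le m\min\{|x|,b\}$. The state will accelerate up to $b$, where $f$ is nearly quadratic, and then coast where $f$ is nearly affine.

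In case (a), shift time so that the loop is closed at $t_0=\lceil N/K\rceil$. Use the initial data $x_k=a\sin(\pi k/2)$ for $k\le0$ and $x_k=kmX^2$ for $0\le k\le t_0$. Then $X\le x_{t_0}\le2X$ and $3X=\sqrt\varepsilon$. The example after Definition 2 shows that these data are admissible.

In case (b), put $t_0=0$ and $y^{\mathrm r}=\Lambda mX^2/S$, with a constant $\Lambda\ge1$ fixed in Step 3.

Define $\xi_k=0$ for $k\le0$, $\xi_k=x_k$ for $0\le k\le t_0$, and $\xi_k=x_k-\sum_{j=t_0}^{k-1}d_j$ afterwards. Thus $|x_k-\xi_k|\le2a$. Write $w_k=\xi_{k+1}-\xi_k$.

**2) Induction hypothesis.** Let $\omega(y)=m\min\{\max\{y,X\},b\}^2$, and put $\lambda_-=\lambda^{3/5}$ and $\lambda_+=\lambda^{2/5}$. We claim that
$$\omega(\xi_k)/\lambda_-\le w_k\le\lambda_+\omega(\xi_k) \tag{11}$$
for $k\ge0$, as long as $\xi_k\le\min\{1,z^*\}$. This holds for $k<t_0$. Assume it holds for $0\le k<t$, where $t\ge t_0$, and let $z=\xi_t\le\min\{1,z^*\}$.

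By (10), we have $w_k\le a$ and $w_k\le\max\{\xi_k,X\}/K$. Hence $\omega$ at most doubles in one step, and
$$t\le2\lambda_-\int_0^{z^*}\frac{dy}{\omega(y)}\le\frac{6\lambda_-N}K. \tag{12}$$
The window thus contains all indices $0\le k<t$ and the exciting half of the initial data. It is $(a,G)$-regular.

**3) The case $z<X$.** This occurs only in (b). Here $\ell_t\le2X$ and $m\ell_t^2\le4a/K$, so Lemma 1 gives $|\Delta_t|\le C_1mX^2$. Since $S\le1/N$, we have $y^{\mathrm r}\ge KX$, and therefore $y^{\mathrm r}/2\le y^{\mathrm r}-x_t\le2y^{\mathrm r}$. Fix $\Lambda$ with $g_-\Lambda/2\ge C_1+1$. Then (7) yields $\omega(z)\le w_t\le C\omega(z)$, which implies (11) for $k=t$.

**4) Regression through the origin.** From now on, $z\ge X$. Put $\bar b=\min\{z,b\}$ and $\omega_z=\omega(z)=m\bar b^2$. With $\varrho=\sqrt{b^2+y^2}$, we have for $y\ge0$
$$yf'(y)-f(y)=\frac{mb^2y^2}{\varrho(\varrho+b)}\in\big[\tfrac14,1\big]\cdot m\min\{y,b\}^2.$$
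Consider the gap between $f$ and its chord over $[0,z]$, namely $\psi(y)=yf(z)/z-f(y)$. For $y>0$,
$$\psi(y)=y\int_y^z\frac{\tau f'(\tau)-f(\tau)}{\tau^2}\,d\tau.$$
On $(0,z]$, the integrand lies between $\omega_z/(4z^2)$ and $\omega_z/\tau^2$. Also, $\psi(y)\le yf(z)/z\le m\bar by$. Hence, for $y=rz\in[0,z]$,
$$\tfrac14\omega_z\,r(1-r)\le\psi(y)\le\omega_z\frac y{\max\{y,\bar b\}}. \tag{13}$$

Let $r_k=\xi_k/z$. Summing over $0\le k<t$, define
$$\Sigma_1=\sum r_k\psi(\xi_k),\qquad\Sigma_2=\sum r_k^2,\qquad E=\Sigma_1/\Sigma_2.$$
By (11), at least $z/(4\lambda_+\omega_z)$ of the $r_k$ lie in $[\frac14,\frac34]$. Therefore
$$\Sigma_1\ge cz/\lambda_+,\qquad\omega_z\Sigma_2\ge cz/\lambda_+. \tag{14}$$

Let $1/K\le\theta\le\frac12$. At most $4\lambda_-\theta z/\omega_z$ indices have $r_k>1-\theta$. For all others, (13) gives $\omega_zr_k^2\le4r_k\psi(\xi_k)/\theta$. Using (14),
$$\omega_z\Sigma_2\le4\Sigma_1/\theta+4\lambda_-\theta z\le C\Sigma_1(1/\theta+\lambda\theta).$$

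For the opposite direction, (13) gives $r\psi(y)\le\omega_zr^2/\theta$ if $\max\{y,\bar b\}\ge\theta z$. Otherwise $r<\theta$ and
$$r\psi(y)\le m\min\{y,\bar b\}^2\,\frac{\max\{y,\bar b\}}z\le\theta\,\omega(y).$$
By (11), $\sum_{r_k<\theta}\omega(\xi_k)\le\lambda_-\sum_{r_k<\theta}w_k\le2\lambda_-\theta z$. Using (14) again,
$$\Sigma_1\le\omega_z\Sigma_2/\theta+2\lambda_-\theta^2z\le C\omega_z\Sigma_2(1/\theta+\lambda\theta^2).$$
Taking $\theta=\lambda^{-1/2}$ in the first estimate and $\theta=\lambda^{-1/3}$ in the second yields
$$c\lambda^{-1/2}\omega_z\le E\le C\lambda^{1/3}\omega_z. \tag{15}$$

**5) The actual regression.** With $\eta=K^{-1/2}$, we show that $\Delta_t=E+O(\eta\omega_z)$. Let $\nu=N\omega_z/z$. It equals $Kz/X$ for $z\le b$ and $Kz^*/z$ for $z\ge b$. Thus
$$K\le\nu\le K\bar b/X,\qquad a\sqrt\nu\le\eta\bar b.$$
By (13), $\psi(\xi_k)^2\le\omega_z\omega(\xi_k)\le\lambda_-\omega_zw_k$ for $0\le k<t$. Together with (14), this gives
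$$z/\|\xi\|=O(\sqrt\nu),\qquad\|\psi(\xi)\|=O(\omega_z/\sqrt\nu).$$
Since $\xi$ has at most $t$ nonzero entries, (12) gives
$$\|x^\circ-\xi\|\le4a+\sqrt{t/N}\,\|\xi\|=O(\eta)\|\xi\|,\qquad|x_t-\bar x-z|=O(\eta z).$$
Further, $|\psi'|\le3m\bar b$ on $[-2a,z+2a]$. Hence, for $t-N\le k\le t$,
$$|\psi(x_k)-\psi(\xi_k)|\le6\omega_za/\bar b\le6\eta\omega_z/\sqrt\nu.$$
Inserting these estimates into the definition of $\Pi_t$ and using $\psi(z)=0$, we obtain
$$f(x_t)-\Pi_t[f]=\Pi_t[\psi(x)]-\psi(x_t)=z\frac{\langle\xi,\psi(\xi)\rangle}{\|\xi\|^2}+O(\eta\omega_z)=E+O(\eta\omega_z).$$

It remains to bound the last term of (6). We have $\|f^\perp\|\le\|\psi(x)\|=O(\eta\omega_z)$ and $\omega_z\le a/K$. Thus Lemma 1 applies, and $1-1/\hat B_t=O(\eta\omega_z/a)$. Telescoping gives
$$2N\langle x^\circ,v\rangle=(x_t-\bar x)^2-(x_{t-N}-\bar x)^2-N\|v\|^2.$$
Consequently,
$$|\Pi_t[v]|\le Ga+O(\nu/z)\,(z^2/N+a^2)=O(a+\omega_z+mNa^2)=O(a).$$
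The last term of (6) is therefore $O(\eta\omega_z)$.

**6) Closing the induction.** We have $Sz\le z/N\le\omega_z/K$. In case (b), we also have $0\le Sy^{\mathrm r}\le\Lambda\omega_z$. In both cases, $\gamma_t(y^{\mathrm r}-x_t)$ thus lies between $-C\omega_z/K$ and $C\omega_z$. By (7) and (15),
$$c\lambda^{-1/2}-O(\eta)\le w_t/\omega_z\le C\lambda^{1/3}+O(\eta).$$
Since $\frac12<\frac35$ and $\frac13<\frac25$, this implies (11) for $k=t$ when $\lambda$, and then $K$, are large.

By (12), $\xi$ exceeds $\min\{1,z^*\}$ within $N$ steps. At that time, the state is at least $\min\{1,Na/K^2\}-2a$. This proves both lower bounds for $N\ge12K^3$. The remaining claims follow from Lemma 1 and the test for (A), because $\|f^\perp\|/a=O(1/K)$ and $|f'|\le K^{-2}$ throughout. ∎

In part (a), we may choose $y^{\mathrm r}=x_{-N}$, so that the first term in (5) vanishes. Above the threshold, a bound of the form (5) therefore requires
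$$\beta(\varepsilon)\ge c\min\{1,N^2\varepsilon\}.$$
In particular, fix $\sigma_Z$ and take $N$ of order $\sigma_Z^2/\varepsilon$. Then the excursion stays bounded away from zero as $\varepsilon\to0$, while (A) and (PE) hold with fixed constants until it is complete.

In part (b), fix $M$, take $a$ of order $1/N$, and let $N^2S\to\infty$. The initial error tends to zero, but the overshoot does not. At this amplitude, a guarantee with constants independent of $N$ can thus cover all weights up to a threshold only if that threshold is $O(N^{-2})$.

### 4.3 Practical exponential stability

The next result shows that both exponents are attained. Closed-loop PE is part of its conclusion.

**Theorem 2.** *Fix a binary pattern $\chi$. There exist $c,C>0$ such that the following holds whenever $M\ge1$, $N\ge C$, and*
$$\varepsilon\le\frac c{(MN)^2},\qquad0<S\le\frac c{MN^2},\qquad\frac1{MN^2}\le a\le\sqrt\varepsilon.$$
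*For all $f\in\mathcal F_M$, $|y^{\mathrm r}|\le1$, and $(\varepsilon,a)$-admissible initial data, Algorithm 1 with $d_t=a(\chi_{t+1}-\chi_t)$ is feasible at all times. Moreover, $\sigma_{\min}(Z_t)\ge c\sqrt Na$ and*
$$|x_t-y^{\mathrm r}|\le e^{-cSt}\big(|x_0-y^{\mathrm r}|+\sqrt\varepsilon\big)+4a\qquad\text{for all }t\ge0. \tag{16}$$

*Proof.* For $t\ge0$, let $\xi_t=x_t-a\chi_t$ and $w_t=\xi_{t+1}-\xi_t$. To account for the initial data, put $w_{-1}=\sqrt\varepsilon$ and $w_k=0$ for $k<-1$. With $D_t=\sum_{k=t-N}^{t-1}|w_k|$, we have $\ell_t\le2D_t+2a$.

Fix a small $\theta>0$, and take $c$ small compared with $\theta^2$. We prove (16) together with $|w_k|\le\theta/(MN^2)$ for $k\ge0$, by induction. Suppose these bounds hold for the trajectory up to $x_t$. Then $a\le\theta/(MN)$, $D_t\le2\theta/(MN)$, and $|w_k|\le\theta a$ for $0\le k<t$.

**1) System identification bound.** The window is exciting by admissibility if $t\le N/2$, and by Lemma 2 otherwise. It is thus regular, with a constant independent of $\theta$. Since $M\ell_t^2\le36\theta^2a$, Lemma 1 applies. We claim that
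$$|\Delta_t|\le CM(a+D_t)D_t\le C\theta D_t/N. \tag{17}$$

If $D_t\ge a$, this follows from Lemma 1(ii). Otherwise $t\ge N$, and every state in the window is within $D_t$ of one of the two points $\xi_t\pm a$. Subtract from $f$ its chord through these points. The remainder $r$ vanishes at $x_t$ and satisfies $|r(x_k)|\le\frac M2D_t(2a+D_t)$. Since $\ell_t\le4a$, inequality (3) gives $|\Pi_t[r]|\le C\|r\|$ and $|\Pi_t[v]|\le Ca$. Lemma 1(i) now proves (17).

By (7) and (17), $|w_t|\le6g_+S+C\theta^2/(MN^2)\le\theta/(MN^2)$.

**2) Lyapunov function bound.** Consider the Lyapunov–Krasovskii functional
$$W_t=|\xi_t-y^{\mathrm r}|+\frac1{2N}\sum_{j=1}^N(N+1-j)|w_{t-j}|.$$
Its second term is at most $D_t/2$ and changes by $|w_t|/2-D_t/(2N)$ in one step. For small $\theta$ and $c$, we have $|\Delta_t|\le D_t/(6N)$ and $\gamma_t\le1/N$. Hence (7) gives
$$W_{t+1}-W_t\le-\frac{\gamma_t}2|\xi_t-y^{\mathrm r}|+\frac32\gamma_ta+\frac32|\Delta_t|-\frac{D_t}{2N}\le-\frac{\gamma_t}2(W_t-3a).$$
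Since $W_0\le|x_0-y^{\mathrm r}|+a+\sqrt\varepsilon/2$ and $\gamma_t\ge g_-S$, this proves (16) at time $t+1$. In particular, $|x_{t+1}|\le5$. ∎

Starting at the setpoint, the worst-case error thus grows from at most $5\sqrt\varepsilon$ to at least order $N\sqrt\varepsilon$ as $MN\sqrt\varepsilon$ passes between two constants.

The theorems also give the accuracy available at a prescribed excitation level. Testing $Z_t$ with the vector $(1,0,-y)$ shows that $\sigma_Z^2\le\sum_k(x_k-y)^2$ for every $y$. In particular, $\sigma_Z^2\le N\varepsilon$, so staying below the threshold of Theorem 1(a) requires $N\le C/(M\sigma_Z)^2$. The same test with $y=y^{\mathrm r}$ then gives
$$\limsup_{t\to\infty}|x_t-y^{\mathrm r}|\ge\sigma_Z/\sqrt N\ge cM\sigma_Z^2.$$
Theorem 2 attains this order with $a=\sqrt\varepsilon$ equal to a small multiple of $1/(MN)$.

## 5 Example: a sustained oscillation

In Theorem 1, the plant depends on the parameters, and we follow the trajectory only up to $t^*$. We now give a fixed plant for which the failure is permanent and every window stays narrow.

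Let $f\in\mathcal F_1$ equal $x^2/2$ on $[-1,1]$, and let $y^{\mathrm r}=0$. We use the pulse pattern with $\chi_t=-1$ if $T$ divides $t$, and $\chi_t=1$ otherwise.

**Theorem 3.** *There exist $T\ge3$, $\alpha\in(2,3)$, and $c_1,c,C>0$ such that the following holds for every $s\ge1$ and all sufficiently large multiples $N$ of $T$. Apply Algorithm 1 with $S=s/N^2$, the binary pulse dither with $a=\alpha/N$, and the initial data $x_k=c_1/s+a\chi_k$. Then, for all $t\ge0$, problem (4) is feasible, (A) holds, and*
$$\sigma_{\min}(Z_t)\ge\frac c{\sqrt N},\qquad\ell_t\le\frac8N,\qquad|\hat A_t-f'(x_t)|+|\hat B_t-1|\le\frac CN,\qquad|x_t|\le\frac Cs.$$
*Nevertheless, $\limsup_t x_t\ge c_1/s$ and $\liminf_t x_t\le-c_1/s$.*

*Proof.* Let $\varphi(q)=q-q^3/12$, and set
$$\zeta_0=\frac1{4g_+},\qquad\zeta_{\max}=\frac3{g_-},\qquad\eta=\frac{g_-\zeta_0}6\le\frac1{24}.$$
Choose $V>3$ with $\varphi(V-1)<-g_+\zeta_{\max}-1$, and then a small $\delta>0$. Put
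$$\bar\chi=1-\frac2T,\qquad\varsigma=\frac{2(T-2)}{T^2},\qquad\alpha=\frac{2(1+\delta)}{\bar\chi},\qquad h=\alpha\sqrt{\varsigma\delta}.$$
Take $T$ so large that $\alpha<3$ and $h\le\delta^2$, and let $c_1=h\delta\zeta_0$. Constants in error terms that are powers of $1/N$ may depend on $\delta$, $T$, and $s$. Those in $O(\delta)$ and $O(\delta^2)$ do not.

Let $\xi_t=x_t-a\chi_t$ and $\tau=t/N$. Define $\zeta(\tau)=s\xi_t/(h\delta)$ when $T$ divides $t$, and interpolate linearly. The scaled velocity $p=(N\delta/s)\dot\zeta$ is constant on each period and vanishes for $\tau<0$.

We argue period by period under the hypotheses $|p|\le V$ and $|\zeta|\le\zeta_{\max}$ on the past. Step 3 shows that they persist. For small $\delta$, they imply $|x_t|\le\frac14$.

**1) Averaging.** Suppose the earlier increments of $\xi$ are at most $C_2/N^2$ in modulus. For large $N$, the window is then regular by Lemma 2, and $\ell_t\le(2\alpha+hV+1)/N\le8/N$. Lemma 1 bounds the next increment by $(g_+s+64C)/N^2$, so we may take $C_2=g_+s+64C$. Lemma 1 also gives all claims on feasibility, excitation, and the model.

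Here $\|f^\perp\|=O(N^{-2})$ and $\Pi_t[v]=O(1/N)$. By (9),
$$1-1/\hat B_t=\frac{\langle f^\perp,v^\perp\rangle}{\|v^\perp\|^2}+O(N^{-2}).$$
Up to $O(N^{-3})$, the quantity $\Delta_t$ is therefore the error at $(x,v)=(x_t,0)$ of the regression of $f$ on $(1,x,v)$.

Put $Y_k=N(\xi_k-\bar\xi)$ and $m_1=Y_t$, and let $m_2,m_3$ be the window means of $Y^2,Y^3$. Since $\chi^2=1$, the vector $N^2f$ equals $F=\frac12Y^2+\alpha\chi Y$ plus an affine function of $x$. Up to $O(1/N)$, the scaled regressors are $1$, $Y+\alpha\chi$, and $\chi^+-\chi$, where $\chi^+_k=\chi_{k+1}$.

The sequence $Y$ changes by $O(1/N)$ per step. Hence window means of products of a power of $Y$ with a periodic sequence factorize up to $O(1/N)$. To this accuracy:

- $F$ has mean $m_2/2$ and is uncorrelated with $\chi^+-\chi$.
- The covariance of $F$ with $Y+\alpha\chi$ is $\frac12m_3+\alpha\bar\chi m_2$.
- The residual variance of $Y+\alpha\chi$ after regression on $(1,\chi^+-\chi)$ is $m_2+\alpha^2\varsigma$.

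The last item uses that $\chi$ and $\chi^+-\chi$ have variances $4(T-1)/T^2$ and $8/T$, and covariance $-4/T$. It follows that
$$N^2\Delta_t=\frac{m_1^2-m_2}2+\alpha\chi_tm_1-\frac{\frac12m_3+\alpha\bar\chi m_2}{m_2+\alpha^2\varsigma}\big(m_1+\alpha(\chi_t-\bar\chi)\big)+O(1/N).$$
The moments change by $O(1/N)$ during one period. The average over a period is therefore
$$\frac{\alpha\bar\chi\,m_1}{1+m_2/(\alpha^2\varsigma)}+\frac12\Big(m_1^2-m_2-\frac{m_1m_3}{m_2+\alpha^2\varsigma}\Big)+O(1/N).$$

Now $m_j=h^j\mu_j+O(1/N)$ with $|\mu_j|\le V^j$. Here $\mu_1=\int_0^1(1-r)p(\tau-r)\,dr$, and $\mu_2$ is the variance of $r\mapsto\int_{\tau-r}^\tau p$ on $[0,1]$. Dividing by $h\le\delta^2$ and using (7), we obtain for large $N$ and $\tau\ge0$
$$p=2\mu_1+\delta\big[2\mu_1(1-\mu_2)-g\zeta\big]+O(\delta^2),\qquad g(\tau)\in[g_-,g_+]. \tag{18}$$

**2) Reduction to an oscillator.** Let $q(\tau)=3\int_0^1(1-r)^2p(\tau-r)\,dr$. Then $\dot q=3(p-2\mu_1)=O(\delta)$ almost everywhere. Since $2(1-r)-(1-r)^2=1-r^2$, we have
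$$p(\tau)-q(\tau)=p(\tau)-2\mu_1+\int_0^1(1-r^2)\big(p(\tau-r)-q(\tau)\big)\,dr.$$
The kernel has mass $\frac23$. Taking suprema over the past gives $\sup|p-q|\le\frac23\sup|p-q|+O(\delta)$, so $p-q=O(\delta)$.

Consequently, $p(\tau-r)=q(\tau)+O(\delta)$ for $0\le r\le1$. Thus $2\mu_1=q+O(\delta)$ and $\mu_2=q^2/12+O(\delta)$. For small $\delta$, (18) becomes a perturbed Rayleigh oscillator,
$$\dot q=3\delta\big[\varphi(q)-g\zeta+\epsilon_1\big],\qquad\dot\zeta=\frac s{N\delta}(q+\epsilon_2),\qquad|\epsilon_1|\le\eta,\quad|\epsilon_2|\le\frac\eta2.$$
It starts at $q=0$, $\zeta=\zeta_0$.

**3) Boundedness.** By the choice of $V$, the bound $|q|\le V-1$ persists, so $|p|<V$.

While $\zeta\ge2/g_-$ and $q\ge-1$, we have $\dot q\le3\delta(\frac43-2+\eta)\le-\delta$. After a time at most $V/\delta$ in the region $\zeta\ge2/g_-$, we thus have $q\le-1$, and $\zeta$ decreases until it leaves the region. Hence $\zeta\le2/g_-+O(1/N)<\zeta_{\max}$. The lower bound is symmetric.

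**4) Oscillation.** Suppose that $\zeta\ge\zeta_0$ and $q\le\eta$ at some time, as holds initially. While $\zeta\ge\zeta_0/2$ and $-1\le q\le\eta$, we have
$$\dot q\le3\delta(2\eta-g_-\zeta_0/2)=-3\delta\eta.$$
Thus $q\le-1$ after a time independent of $N$, during which $\zeta$ changes by $O(1/N)$.

As long as $\zeta\ge-2\zeta_0$, the inequality $q\le-1$ persists, because $\varphi(-1)+\frac12+\eta<0$. Hence $\zeta$ decreases to $-2\zeta_0$. Since $\zeta$ is bounded, $q$ later reaches $-\eta$, and $\zeta$ decreases until then. This is the mirror image of the starting situation.

By induction, $\zeta$ visits both $2\zeta_0$ and $-2\zeta_0$ infinitely often. The claim follows from $x_t=c_1\zeta/(s\zeta_0)+O(1/N)$. ∎

For fixed $s$ and $N\to\infty$, the dither, the window spread, the speed, the weight $S$, and the Jacobian error all tend to zero. The amplitude of the oscillation does not. It is of order $\varepsilon/S$ with $\varepsilon=4a^2$, so within this range a smaller $S$ makes it larger. By Theorem 2, the same plant and pattern give convergence to within $4a$ of the setpoint if $\alpha$ and $s$ are small constants.

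## 6 Conclusion

For first-order plants with inactive constraints, the stability guarantee of adaptive tracking MPC with a moving least-squares window has a threshold at $\varepsilon$ of order $N^{-2}$. For data of that spread, the admissible offset weights are also of order $N^{-2}$. Below these scales, a suitable binary dither ensures excitation and practical exponential stability. Above them, slow motion, well-conditioned data, and an accurate Jacobian do not prevent large excursions.

The lower bounds concern this scheme and do not apply to arbitrary controllers. Theorem 1 verifies (A) and (PE) only during the excursion, while Theorem 3 verifies them for all time but uses a particular dither. We have not optimized the constants. It remains open whether the stability result extends to higher-order plants, for which [1] applies several inputs per model update.

## References

1. T. Strelnikova, J. Köhler, J. Berberich. Adaptive tracking MPC for nonlinear systems via online linear system identification. In *Systems Theory in Data and Optimization*, pp. 69–84, 2025. arXiv:2405.09852.
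2. J. Berberich, J. Köhler, M. A. Müller, F. Allgöwer. Linear tracking MPC for nonlinear systems, Part I: The model-based case. *IEEE Trans. Automat. Control* 67(9), 2022. arXiv:2105.08560.
3. J. Berberich, J. Köhler, M. A. Müller, F. Allgöwer. Linear tracking MPC for nonlinear systems, Part II: The data-driven case. *IEEE Trans. Automat. Control* 67(9), 2022. arXiv:2105.08567.
4. D. Limon, I. Alvarado, T. Alamo, E. F. Camacho. MPC for tracking piecewise constant references for constrained linear systems. *Automatica* 44(9), 2008.
5. X. Lu, M. Cannon. Robust adaptive model predictive control with persistent excitation conditions. arXiv:2211.09275, 2022.
6. J. Köhler. Certainty-equivalent adaptive MPC for uncertain nonlinear systems. arXiv:2603.17843, 2026.
7. B. D. O. Anderson. Adaptive systems, lack of persistency of excitation and bursting phenomena. *Automatica* 21(3), 1985.
8. K. S. Tsakalis. Bursting scenaria in adaptive algorithms: performance limitations and some remedies. *Kybernetika* 33(1), 17–40, 1997.
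9. L.-C. Fu, S. Sastry. Slow drift instability in model reference adaptive system: an averaging analysis. Memorandum UCB/ERL M86/25, University of California, Berkeley, 1986.
10. L. Praly. Oscillatory behaviour and fixes in adaptive linear control: a worked example. In *IFAC Workshop on Robust Adaptive Control*, Newcastle, 1988.
11. L.-L. Xie, L. Guo. How much uncertainty can be dealt with by feedback? *IEEE Trans. Automat. Control* 45(12), 2000.
12. R. Frisch, F. V. Waugh. Partial time regressions as compared with individual trends. *Econometrica* 1(4), 1933.
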